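# Quadratic Slowdowns from Bounded Memory in Distributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $\mu$-CONGEST model, each node of a CONGEST network stores at most $\mu\ge\Delta$ words, where $\Delta$ is the maximum degree. The known tradeoffs between rounds and memory in this model concern tasks with very large outputs or restricted classes of algorithms. We prove unconditional tradeoffs for explicit decision problems, against all algorithms.

First, we construct a decision problem on trees of maximum degree three that takes $\tilde O(\sqrt n)$ rounds in CONGEST and $\tilde\Theta(n/\mu)$ rounds in $\mu$-CONGEST, for every $\mu$ from $\Theta(\log n)$ to $\sqrt n/\log^2 n$. Bounded memory can therefore square the round complexity. We obtain similar tradeoffs on networks of logarithmic diameter, and for the greedy maximal independent set on a specific family of networks. On dense networks, a polynomial gap remains with $\Theta(n)$ words per node.

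Second, we give a barrier to larger gaps. Suppose a deterministic CONGEST algorithm with polynomial-time nodes and short inputs and outputs solves a problem in $T$ rounds. A lower bound of $T^2n^{\delta}$ rounds for memory $\Delta n^\delta$, valid like ours against algorithms tailored to the network, would imply a circuit lower bound far beyond those known.

## 1 Introduction

Programmable switches can run distributed algorithms, but they have little memory. To study this constraint, Ben Basat, Censor-Hillel, Chang, Han, Leitersdorf and Schwartzman [1] added a memory bound to the CONGEST model and showed that it provably slows down clique listing.

A listing algorithm has to emit far more than its nodes can store. Most distributed problems ask each node for only a bit or a few words. For such problems it is much less clear that memory matters. The network always has room for its own input, and a node that runs out of space can use the memory of others. For example, minimum spanning trees can be computed in near-optimal time with polylogarithmic memory [2].

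This paper asks whether bounded memory can slow down the answer to a yes/no question, and by how much.

**The $\mu$-CONGEST model.** The network is a connected graph $G=(V,E)$ with $n$ nodes, $m$ edges and maximum degree $\Delta$. A word has $\beta=\Theta(\log n)$ bits. Each node has a state of $\mu\ge\Delta$ words, which initially contains its input. In every round, a node sends on each incident edge one word determined by its state. It then computes a new state from the old state and the words received. In a decision problem, the input is accepted if and only if all nodes accept.

Our lower bounds hold for *non-uniform* algorithms. In these, the message and update rules are arbitrary functions that may depend on the network, the node, the round number and a shared random string. Only the state kept between rounds is charged.

The upper bounds in Theorems 1.1–1.4 are ordinary deterministic algorithms with polynomial-time nodes. They run on explicit networks in which the identifier of a node determines its position. Logarithms are binary, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

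**Related work.** Small-memory distributed algorithms are studied in [1, 2, 3], and the relation between constant space and running time in [4]. Two-party tradeoffs between communication and space are known for functions with many outputs [5, 6] and for inputs that arrive as streams [7]. In those settings the players cannot store their inputs, whereas here each side of a cut can.

Our hard problem is a variant of pointer chasing [8], which was used for CONGEST lower bounds without memory limits in [9]. The closest idea we know of is due to Chung, Ho and Sun [10]. They show that a chain of unpredictable accesses to a large input is slow in the MPC model, relative to a random oracle. We need no oracle, because a narrow cut keeps the accesses unpredictable. Related ideas appear in bounded-storage cryptography and alternating extraction [11, 12]. The cost of reaching distant memory was studied for processor arrays by Bilardi and Preparata [13].

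### 1.1 Our Contributions

#### 1.1.1 Decision problems

**Background.** Two lower bounds in [1] depend on $\mu$. The bound for clique listing counts the outputs that a memory state can support, so it gives nothing for one output bit. The other shows that caching is needed to run a multi-pass streaming algorithm quickly. It applies only to simulations that feed the whole stream to one node in every pass.

**Our results.** We show that the need for a cache can be a property of the problem itself. To our knowledge, these are the first polynomial gaps between CONGEST and $\mu$-CONGEST for explicit decision problems. In the statements below, $C$ is a sufficiently large constant, and the lower bounds hold for non-uniform algorithms that succeed with probability at least $2/3$.

**Theorem 1.1.** *There is an explicit decision problem on an infinite family of trees of maximum degree $3$, with $O(1)$ input words per node, such that:*

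1. *for $\mu\ge C\log n$, it can be solved in $O\big(\sqrt{n\log n}+n/(\mu\log n)\big)$ rounds;*
2. *for $\mu\le\sqrt n/\log^2n$, it requires $\Omega\big(n/(\mu\log^2n)\big)$ rounds.*

The two bounds are within a factor $O(\log n)$ wherever both apply. With logarithmic memory, the problem takes nearly as long as sending the entire input over one edge.

These trees have a large diameter, but the quadratic gap does not depend on that.

**Theorem 1.2.** *There is an explicit decision problem on an infinite family of networks of maximum degree $4$ and diameter $O(\log n)$, with $O(1)$ input words per node, such that:*

1. *for $\mu\ge C$, it can be solved in $O(n^{1/3}\log n+n^{2/3}/\mu)$ rounds;*
2. *for $\mu\le n^{1/3}/\log^3n$, it requires $\Omega\big(n^{2/3}/(\mu\log^2n)\big)$ rounds.*

Roughly linear memory is the regime that [1] identifies as realistic. A polynomial gap exists there too.

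**Theorem 1.3.** *There is an explicit decision problem on an infinite family of networks with one $O(\log n)$-bit label per edge that can be solved in $O(n^{4/3}\log n)$ rounds of CONGEST, and requires $\Omega\big(n^3/(\mu\log n)\big)$ rounds for $n\le\mu\le n^{5/3}/\log^2n$.*

**Applications.** The problems above are designed for the purpose, but the method also applies to a classical one. In the *greedy MIS* problem, each node is told whether it is active. An active node must join the independent set exactly when no neighbor with a smaller identifier joins.

**Theorem 1.4.** *There is an explicit infinite family of bounded-degree networks, with fixed identifiers, on which greedy MIS can be solved in $\tilde O(n^{1/3})$ rounds of CONGEST for every set of active nodes, and requires $\tilde\Omega(n^{2/3}/\mu)$ rounds for $\mu\le n^{1/3}/\log^Cn$.*

#### 1.1.2 A barrier to larger gaps

**Background.** Theorems 1.1, 1.2 and 1.4 all turn $T$ rounds into about $T^2/\mu$ rounds. One might hope for $T^3$, or even an exponential gap. Well-connected networks can simulate circuits, so some distributed lower bounds imply circuit lower bounds [14, 15]. We show that on every network this happens just above $T^2$.

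**Our results.** Call a deterministic CONGEST algorithm *efficient* if it runs for polynomially many rounds, its nodes run one program that takes $\mathrm{poly}(n)$ time per round, and each node $v$ has $O(\deg(v))$ words of input and output. Consider the following statement.

> **(SC)** For every $\eta>0$, every length-preserving polynomial-time function on $N$-bit strings has Boolean circuits of fan-in two, size $O(N^{1+\eta})$ and depth $O(N^\eta)$.

We expect (SC) to be false, but refuting it would be a breakthrough. No superlinear size lower bound is known for such functions, even at logarithmic depth [16, 17].

**Theorem 1.5.** *Assume (SC), and fix an efficient algorithm and a constant $\epsilon>0$. If the algorithm takes $T$ rounds on a network $G$, then a non-uniform algorithm computes the same outputs on $G$ in $O(T^2n^\epsilon)$ rounds, with $O(n^\epsilon\deg(v))$ words at each node $v$.*

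Suppose, then, that a problem with an efficient $T$-round algorithm were shown to need $\Omega(T^2n^\delta)$ rounds of non-uniform computation with $\mu=\Delta n^\delta$, for some constant $\delta>0$. This would refute (SC). For the same memory and any $\delta<1/2$, Theorem 1.1 gives $\tilde\Omega(T^2n^{-\delta})$ unconditionally.

### 1.2 Technical Overview

**Lower bounds.** Two halves of a network are joined by a narrow cut. Each half stores a large array along many paths of length $L$, and the halves take turns looking up addresses produced by each other. With unbounded memory, every path ships its contents toward the cut in $O(L)$ rounds, and later lookups are fast. With $\mu$ words per node, only a small part of the array fits within distance $r\approx L/\mu$ of the cut. Each lookup should then cost $r$ rounds, so $L$ lookups should cost about $L^2/\mu$.

The difficulty is that the nodes near the cut can see their entire array many times during the execution, and can encode it in any way. An argument that conditions on everything they have seen leaves no randomness.

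We therefore divide time into phases of $r$ rounds and treat two kinds of information differently. The messages across the cut are few, and we condition on them permanently. The memory contents near the cut are conditioned on for one phase only. We show that after each phase, the next address is still hard to guess on the side that needs it.

**The barrier.** We partition an arbitrary network into clusters of conductance $\tilde\Omega(1/T)$. We arrange that the network has room to store the full $T$-round history of every edge between clusters, possibly outside the clusters it joins. The next messages of a cluster are a polynomial-time function of its inputs and these histories. Under (SC), this function can be evaluated in $Tn^\epsilon$ rounds.

### 1.3 The roadmap of the paper

Section 2.1 proves a general lower bound. Sections 2.2–2.5 construct the networks and algorithms for Theorems 1.1–1.4. Section 3 proves Theorem 1.5, using a decomposition given in Appendix A. Section 4 discusses open problems.

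## 2 Iterated Lookups in $\mu$-CONGEST

Let $q\ge2^{12}$ be a prime, and let $b,k$ be positive integers with $3b<q$. Set
$$U=\mathbb Z_q^b,\qquad \ell=\lceil\log q\rceil,\qquad s=bq/2^{11}.$$

An *array* $A$ consists of $b$ *tables* of $q$ *cells* each. Cell $A[i,u]$, for $i\in[b]$ and $u\in\mathbb Z_q$, holds an element of $\mathbb Z_q^2$. Let $M$ be the $b\times2b$ matrix over $\mathbb Z_q$ with $M_{ij}=(i+j)^{-1}$. It is a Cauchy matrix, so any $b$ of its columns are linearly independent. For $x\in U$, define
$$\Phi_A(x)=M\cdot\big(A[1,x_1],\dots,A[b,x_b]\big)\in U .$$

**Definition 2.1.** The input to $\mathrm{Lookup}(q,b,k)$ is a pair of arrays $A,B$. Let $x^0=\Phi_A(0)$, $y^0=\Phi_B(0)$, and
$$x^{j+1}=\Phi_A(y^j),\qquad y^{j+1}=\Phi_B(x^j).$$
The answer is the inner product modulo $2$ of the $b\ell$-bit encodings of $x^k$ and $y^k$.

### 2.1 The Lower Bound for Iterated Lookups

The arrays are chosen independently and uniformly. By averaging, we may fix the random string of the algorithm.

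**Definition 2.2.** A random variable $Z\in U$ is *$(d,\delta)$-hidden from* a random variable $Y$ if there is an event $\mathcal E$ with $\Pr[\mathcal E]\ge1-\delta$ such that, for every function $g$,
$$\Pr[\mathcal E\text{ and }g(Y)=Z]\le2^d/|U|.$$

If this holds, union bounds give the following two properties.

- **(H1)** If $Y'$ is determined by $Y$ and $t$ further bits, which may depend on everything, then $Z$ is $(d+t,\delta)$-hidden from $Y'$.
- **(H2)** If $Y$ determines a list $\mathcal L\subseteq U$ of size at most $\rho|U|$, then $\Pr[Z\in\mathcal L]\le\delta+2^d\rho$.

We use the density-restoring partition of Göös, Pitassi and Watson [18]. See also [19], and [20] for its use in pointer chasing. We include the short proof.

**Lemma 2.3.** *Every set $X$ of arrays can be partitioned into parts, each with a set $I$ of fixed cells, such that:*

1. *all arrays in a part agree on $I$;*
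2. *for a uniform array from a part and any set $J$ of cells disjoint from $I$, every assignment to $J$ has probability at most $(2/q^2)^{|J|}$;*
3. *for every $P$, the parts with $|I|>P$ together contain at most a $2^{-P}$ fraction of all $q^{2bq}$ arrays.*

*Proof.* Let $X'$ be the set of arrays of $X$ not yet placed in a part. Choose an inclusion-maximal set $I$ that has an assignment of probability at least $(2/q^2)^{|I|}$ in $X'$. The empty set qualifies, so such an $I$ exists. The arrays of $X'$ with this assignment form the next part. Item 1 is immediate, and item 2 follows from maximality.

The part has at most $q^{2(bq-|I|)}$ elements, so $|X'|\le2^{-|I|}q^{2bq}$. Applying this to the first part with $|I|>P$ gives item 3. ∎

The next lemma says that a lookup at a hidden address has a hidden result, even given a cache $\sigma$ computed from the array.

**Lemma 2.4.** *Let $A$ be a uniform array and $B$ a finite random variable independent of $A$. Let $\Pi$ be the transcript of a deterministic two-party protocol on inputs $A$ and $B$. Let $\sigma$ be a function of $(A,\Pi)$, and let $y\in U$ be a function of $(B,\Pi)$. Suppose that $\Pi$ and $\sigma$ each take at most $2^s$ values.*

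*If $y$ is $(2b,\delta)$-hidden from $(A,\Pi)$, then $\Phi_A(y)$ is $(b,\delta+2\cdot2^{-b})$-hidden from $(B,\Pi,\sigma)$.*

*Proof.* Each value of $(\Pi,\sigma)$ occurs on a rectangle $X\times Y$ of inputs. Partition each such $X$ by Lemma 2.3. Let $X^*$ be the part containing $A$, for the actual value of $(\Pi,\sigma)$, and let $I$ be its set of fixed cells. Both $X^*$ and $I$ are functions of $(A,\Pi)$.

There are at most $2^{2s}$ rectangles. By item 3,
$$\Pr[|I|>4s]\le2^{2s-4s}\le2^{-b}.$$

Suppose that $|I|\le4s=bq/2^9$. For $u\in U$, let $z(u)$ count the indices $i$ with $(i,u_i)\in I$. If $u$ is uniform, its coordinates are independent, so
$$\mathbb E\big[2^{9z(u)}\big]\le\exp(2^9|I|/q)\le e^b .$$
By Markov's inequality, the list $\mathcal L=\{u:z(u)\ge b/2\}$ has size at most $e^b2^{-9b/2}|U|\le2^{-3b}|U|$. Let $\mathcal L$ be empty when $|I|>4s$. Then $(A,\Pi)$ determines $\mathcal L$, and (H2) gives $\Pr[y\in\mathcal L]\le\delta+2^{-b}$.

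Let $\mathcal E$ be the event that $|I|\le4s$ and $y\notin\mathcal L$. It fails with probability at most $\delta+2\cdot2^{-b}$.

Now condition on $B,\Pi,\sigma$ and $X^*$. This fixes $y$, any guess $g(B,\Pi,\sigma)$, and whether $\mathcal E$ holds. By the rectangle property, it leaves $A$ uniform on $X^*$.

If $\mathcal E$ holds, the set $J$ of cells $(i,y_i)$ outside $I$ has $b/2<|J|\le b$. These cells correspond to more than $b$ columns of $M$. Hence $\Phi_A(y)$ is a surjective affine function of their contents, and exactly $q^{2|J|-b}$ assignments to $J$ make the guess correct. By item 2, the guess is correct with probability at most
$$q^{2|J|-b}(2/q^2)^{|J|}\le2^b/|U|.$$
Averaging over the conditioning completes the proof. ∎

We now place the arrays in a network. Let $V=V_A\cup V_B$ be a partition in which the inputs of $V_A$ depend only on $A$, and those of $V_B$ only on $B$. Let $c$ be the number of edges in this cut. The next definition abstracts the moving cuts of [21, 22].

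**Definition 2.5.** An *$(r,h)$-funnel* is a sequence of node sets $W_0\supseteq W_1\supseteq\dots\supseteq W_r$ such that $W_r$ contains all endpoints of cut edges and, for each $t\in[r]$, at most $h$ edges join $W_t$ to $V\setminus W_{t-1}$.

Consider any $r$ consecutive rounds. The states of $W_t$ after $t$ of them are determined by the states of $W_{t-1}$ one round earlier and at most $h$ messages. So all cut messages in these rounds are determined by the starting states of $W_0$ and at most $rh\beta$ further bits.

**Theorem 2.6.** *Suppose the network has an $(r,h)$-funnel with*
$$\text{(i) } |W_0|\mu\beta+b\ell\le s,\qquad\text{(ii) } 2k(cr\beta+b\ell)\le s,\qquad\text{(iii) } rh\beta\le b .$$
*Then every non-uniform algorithm with $\mu$ words per node and at most $kr$ rounds answers $\mathrm{Lookup}(q,b,k)$ on uniform inputs correctly with probability at most $1/2+O(k2^{-b})$.*

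*Proof.* Pad the algorithm to exactly $kr$ rounds. Let $\Pi_j$ consist of the cut messages of the first $jr$ rounds and all $x^i,y^i$ with $i<j$. This is the transcript of a two-party protocol in which the players simulate their sides and announce the values $x^i,y^i$ in order. By (ii), it has at most $s$ bits. Moreover, $(A,\Pi_j)$ determines $x^j$ and the states of $V_A$ after $jr$ rounds. The symmetric statement holds for $B$.

Let $\delta_j=2j\cdot2^{-b}$. We prove by induction that

> $x^j$ is $(2b,\delta_j)$-hidden from $(B,\Pi_j)$, and $y^j$ is $(2b,\delta_j)$-hidden from $(A,\Pi_j)$.

For $j=0$, each value is uniform and independent of the other array.

For the step, let $\sigma$ consist of $x^j$ and the states of $W_0\cap V_A$ after $jr$ rounds. By (i), it has at most $s$ bits. Lemma 2.4 shows that $x^{j+1}=\Phi_A(y^j)$ is $(b,\delta_{j+1})$-hidden from $(B,\Pi_j,\sigma)$.

This triple determines $x^j$, $y^j$ and the states of all of $W_0$ after $jr$ rounds. By the funnel property and (iii), it determines $\Pi_{j+1}$ with the help of at most $b$ further bits. By (H1), $x^{j+1}$ is $(2b,\delta_{j+1})$-hidden from $(B,\Pi_{j+1})$. The argument for $y^{j+1}$ is symmetric. Note that the memory states in $\sigma$ are not part of $\Pi_{j+1}$, so their cost does not accumulate.

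It remains to analyze the answer. Let $\Pi$ be $\Pi_k$ together with one bit from each player, stating whether all nodes on that side accept. Then $\Pi$ determines the algorithm's answer. Given $\Pi$, the arrays are independent, and hence so are $x^k$ and $y^k$. By (H1), each of these two values is $(2b+2,\delta_k)$-hidden from $\Pi$.

Call a value of $x^k$ or $y^k$ *heavy* if its probability given $\Pi$ exceeds $q^{-3b/4}$. Each variable has at most $q^{3b/4}$ heavy values. By (H2), it is heavy with probability at most $\delta_k+2^{2b+2}q^{-b/4}=O(k2^{-b})$.

We finish with Lindsey's lemma, as in [23]. Restricted to the values that are not heavy, each conditional distribution has Euclidean norm at most $q^{-3b/8}$. The matrix $\big((-1)^{\langle x,y\rangle}\big)$ on $b\ell$-bit strings has operator norm $2^{b\ell/2}\le(2q)^{b/2}$. These values therefore contribute at most $(4/q)^{b/4}\le2^{-b}$ to the conditional bias of the inner product. So the expected absolute bias given $\Pi$ is $O(k2^{-b})$. ∎

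### 2.2 The Tradeoff on Trees

From here on, $L$ is a large integer and $\gamma>0$ is a sufficiently small constant. Let $q$ be a prime in $[L^2,2L^2]$. A *shelf* is a path with $L$ nodes, whose first node is its *head*. We store each table on $\lceil q/L\rceil=\Theta(L)$ shelves, with at most one cell per node.

Our algorithms begin by *compacting* the shelves. Choose $g=\Theta(\mu)$ so that $g$ cells fit in half of a node's memory. All cells move toward the head in lockstep, and the cell from position $p$ stops at position $\lceil p/g\rceil$. This takes $O(L)$ rounds. Afterwards, every cell is within distance $O(L/\mu)$ of its head.

*Proof of Theorem 1.1.* Let $k=L$ and $b=2\lceil\log L\rceil$. Make the heads of the shelves of $A$ the leaves of a balanced binary tree. Do the same for $B$, and join the two roots. The result is a tree of maximum degree $3$, with $c=1$ and $n=\Theta(L^2\log L)$.

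**Upper bound.** Compact the shelves. To perform a step, each root broadcasts its $b$ addresses to the occupied nodes on its side and collects the $b$ cells. It multiplies by $M$ and sends the result to the other root. Since $\mu\ge C\log n$, every node can buffer all $O(b)$ words involved. With pipelining, a step takes $O(\log n+L/\mu)$ rounds. After the last step, either root computes the answer. The total is $O(L\log n+L^2/\mu)$, which is the claimed bound.

**Lower bound.** Let $r=\lfloor\gamma L/(\mu\log L)\rfloor$. In the stated range of $\mu$, we have $r\ge1$. Let $W_t$ consist of the two binary trees and the first $r-t+1$ nodes of every shelf. This is an $(r,0)$-funnel with $|W_0|=O(bLr)$.

We have $s\ge bL^2/2^{11}$. The left side of (i) is $O(\gamma bL^2)$, and the left side of (ii) is $O(L^2)=o(s)$. Condition (iii) is trivial. Since $k2^{-b}=o(1)$, Theorem 2.6 gives a lower bound of $kr=\Omega(n/(\mu\log^2n))$ rounds. ∎

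The promise on the topology can be dropped if nodes know $n$ and receive their positions as labels. Each node checks in one round that its neighbors carry exactly the right labels, and rejects otherwise. A connected graph that passes all checks is a cover of the tree, and so is the tree itself.

### 2.3 The Tradeoff at Logarithmic Diameter

*Proof of Theorem 1.2.* Let $k=b=L$. On each side, add the following balanced binary trees to the shelves.

- For each $i\in[b]$, a *table tree* whose leaves are the heads of the shelves of table $i$.
- On $b^2$ new nodes $(i,j)$, a *row tree* for each $i$ with leaves $(i,\cdot)$, and a *column tree* for each $j$ with leaves $(\cdot,j)$. The root of row tree $i$ is joined to the root of table tree $i$.
- For each $p\in[L]$, a tree $K_p$ whose leaves are the $p$-th nodes of all shelves on that side.
- An *express tree* whose leaves are the roots of $K_1,\dots,K_L$, in this order.

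Finally, join the root of column tree $j$ on each side to the root of table tree $j$ on the other side. Then $c=2L$, $n=\Theta(L^3)$, and the maximum degree is $4$. Every node is within distance $O(\log n)$ of the root of its express tree, so the diameter is $O(\log n)$.

**Upper bound.** Compact the shelves. In a step, each table tree fetches one cell, and its row tree broadcasts that cell. Node $(i,j)$ computes the contribution of cell $i$ to coordinate $j$ of the result. Column tree $j$ adds these contributions and passes the sum across the cut.

A step takes $O(\log n+L/\mu)$ rounds and $O(1)$ working words per node. At the end, one node receives the $b$ pairs of coordinates of $x^k,y^k$, one pair at a time, and accumulates the inner product. The total is $O(L\log n+L^2/\mu)$ rounds.

**Lower bound.** Let $r=\lfloor\gamma L/(\mu\log^2L)\rfloor\ge1$. Let $W_t$ contain, on both sides, all table, row and column trees, the trees $K_p$ with $p\le r-t+1$, and the ancestors of their roots in the express tree.

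A shelf edge leaving $W_t$ ends in $W_{t-1}$. Every other edge leaving $W_t$ lies in an express tree and starts at an ancestor of leaf $r-t+1$. This is therefore a funnel with $h=O(\log L)$, and $|W_0|=O(L^2r)$.

We have $s\ge L^3/2^{11}$, and the left sides of (i) and (ii) are $O(L^3/\log L)$. Also $rh\beta=O(\gamma L)\le b$. Theorem 2.6 gives a lower bound of $kr=\Omega(n^{2/3}/(\mu\log^2n))$ rounds. ∎

### 2.4 A Gap with Linear Memory

*Proof of Theorem 1.3.* Let $d$ be a large integer. Each side consists of a sequence of node sets: a single root, then $d^2$ *layers* of $d$ nodes each, then two sets $P,Q$ of $d^3$ nodes each. Consecutive sets are joined by complete bipartite graphs, and the two roots are joined by an edge. Thus $n=6d^3+2$ and $c=1$.

Let $k=d^4$ and $b=2\lceil\log k\rceil$, and let $q$ be a prime in $[d^6/(2b),d^6/b]$. The cells of each array are the labels of distinct edges between $P$ and $Q$ on its side. Here $s=\Theta(d^6)$.

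**Upper bound.** Every node of $P$ spreads its at most $d^3$ cells evenly over the last layer. This takes $O(d^2)$ rounds and leaves at most $d^5$ cells at each node of that layer.

Number the nodes of each layer by $[d]$. For each $(u,v)\in[d]^2$, take the path from the last layer to the first that alternates between the numbers $u$ and $v$. These $d^2$ paths are edge-disjoint, and $d$ of them start at each node of the last layer. They bring all cells to the first layer in $O(d^4)$ rounds. The roots then perform each step in $O(b)$ rounds. The total is $O(d^4\log n)=O(n^{4/3}\log n)$.

**Lower bound.** Let $r=\lfloor\gamma d^5/(\mu\log n)\rfloor$. In the stated range of $\mu$, we have $1\le r<d^2$. Let $W_t$ contain the roots and the first $r-t+1$ layers on both sides. This is an $(r,0)$-funnel with $|W_0|=O(dr)$.

The left side of (i) is $O(\gamma d^6)$. Since $\mu\ge d^3$, so is the left side of (ii). Theorem 2.6 gives a lower bound of $kr=\Omega(n^3/(\mu\log n))$ rounds. ∎

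### 2.5 Greedy Maximal Independent Set

*Proof of Theorem 1.4.* We use the standard correspondence between greedy MIS and NOR circuits. Take a NOR circuit of bounded fan-in and fan-out as the network, with identifiers in topological order. A source joins the set exactly when it is active. An active gate joins exactly when none of its inputs joins. So if all gates are active, the greedy MIS evaluates the circuit on the activity bits of the sources.

**The network.** Take $q,b,k$ as in the proof of Theorem 1.1. The circuit has *stages* $0,\dots,k$. Stage $j$ has sources that encode an array $A_j$, and it computes $x^j=\Phi_{A_j}(x^{j-1})$, where $x^{-1}=0$.

Within a stage, each shelf is replaced by a *chain* of $L$ *boxes*. A box is a circuit of polylogarithmic size that contains the sources of at most one cell. The address travels down the chain and an answer, initially zero, travels back up. A box replaces the answer by its own cell if the address matches.

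The rest of the stage is its *core*. The core copies the addresses to the chains, takes the bitwise OR of the answers for each table, and multiplies by $M$. It has size $\tilde O(L)$ and polylogarithmic depth. A box is wired only to the adjacent boxes of its chain and, if it is first, to the core. By adding gates with unused outputs, we make every box and every core connected.

A set $\Gamma_j$ of $b\ell$ wires carries $x^j$ from core $j$ to core $j+1$. The wires of $\Gamma_k$ end in $b\ell$ NOT gates, the *output nodes*. In total, $n=\tilde\Theta(L^3)$.

**Upper bound.** Let the set of active nodes be arbitrary. In every chain, a leader in the first box collects the activity bits of the whole chain. All chains do this in parallel, in $\tilde O(L)$ rounds.

We then evaluate the stages in order. Core nodes compute their own values. Each leader collects the values entering its chain, evaluates the chain locally, and delivers the values leaving it. This communication stays within the first box and its wires to the core, so a stage takes polylogarithmically many rounds. Finally, the leaders tell the chain nodes their values. The total is $\tilde O(L)$ rounds.

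**Lower bound.** Let the arrays be independent and uniform, and let all nodes that do not encode them be active. Let $r=\lfloor L/(\mu\log^{C'}L)\rfloor$ for a large constant $C'$. Taking $C$ larger still ensures $r\ge1$. Let $D_j$ consist of $A_{j+1},\dots,A_k$ and the messages on $\Gamma_j$ in the first $jr$ rounds. We claim that $x^j$ is $(b,2j\cdot2^{-b})$-hidden from $D_j$.

This is clear for $j=0$. For $j\ge1$, apply Lemma 2.4 with the following choices:

- $A=A_j$, $B$ is the tuple of all other arrays, and $y=x^{j-1}$;
- $\Pi$ consists of the messages on $\Gamma_{j-1}\cup\Gamma_j$ in the first $(j-1)r$ rounds;
- $\sigma$ consists of the states, at that time, of core $j$ and the first $r+1$ boxes of each of its chains.

Both $\Pi$ and $\sigma$ have $\tilde O(Lr\mu)$ bits, which is at most $s$ when $C'$ is large. The variable $D_{j-1}$ determines the first $(j-1)r$ rounds of the execution beyond $\Gamma_{j-1}$, so it determines $(A,\Pi)$. By induction and Lemma 2.4, $x^j$ is $(b,2j\cdot2^{-b})$-hidden from $(B,\Pi,\sigma)$.

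This triple determines the state of every node after $(j-1)r$ rounds, except in the later boxes of stage $j$. Those boxes are at distance more than $r$ from the endpoints of $\Gamma_j$. So the triple determines $D_j$, which proves the claim.

If the algorithm stops within $kr$ rounds, then $D_k$ determines the decisions of the output nodes. Correct decisions reveal $x^k$. Hence the success probability is at most $2k2^{-b}+(2/q)^b=o(1)$. Finally, $kr=\tilde\Omega(n^{2/3}/\mu)$. ∎

## 3 Simulation of CONGEST Algorithms

Fix a network $G$ and an integer $T\ge1$. Given a partition of $V$ into *clusters*, let
$$\omega(v)=\deg(v)+T\cdot(\text{number of edges from $v$ to other clusters}).$$
Node $v$ *owns* $\omega(v)$ *slots*. A slot is a unit of storage kept at a *host* node, which may differ from its owner. The following lemma is unconditional and is proved in Appendix A.

**Lemma 3.1.** *There are a partition into clusters and an assignment of hosts, with at most $3\deg(u)$ slots at each node $u$, such that a non-uniform algorithm can perform any fixed task of the following kinds in $\tilde O(T)$ rounds, using $O(\deg(u))$ extra words at each node $u$.*

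1. *Each node $v$ exchanges a word with each of $\deg(v)$ of its own slots.*
2. *For each edge between clusters, a slot of one endpoint exchanges a word with a slot of the other. Distinct edges use distinct slots.*
3. *Each slot sends at most one word to, and receives at most one word from, slots owned in the same cluster.*

*Proof of Theorem 1.5.* We may assume $\epsilon\le1$. If $T\le n^\epsilon$, every node simply stores its input and all messages it receives. Otherwise, apply Lemma 3.1.

For each cluster $S$ we maintain a *record* with a fixed layout. It contains $n$, the round number, and the identifiers, incident edges, inputs and output fields of the nodes of $S$. For each edge leaving $S$, it has $T$ fields for received messages and one field for the next outgoing message. Each slot holds $O(1)$ words of the record, and the fields concerning a node $v$ are held in slots owned by $v$.

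The record has $N=\Theta(\omega(S)\log n)$ bits. There are at most $6m$ slots, so $N=O(n^3)$. Either some edge leaves $S$ or $S=V$, so $\omega(S)\ge\min\{T,n\}\ge n^\epsilon$.

Let $f$ be the following function on records. It replays the algorithm inside the cluster up to the current round, fills in the next outgoing messages and any outputs, and increments the round number. Since $n\le N^{O(1)}$, this is a length-preserving polynomial-time function. It depends only on the algorithm and on $\epsilon$.

Apply (SC) to $f$ with $\eta=\epsilon/7$. Copying trees reduce the fan-out to two, at the cost of a constant factor in size and a logarithmic factor in depth. Place the input and output gates in the slots holding the corresponding bits, and spread the other gates evenly over the slots of the cluster. Each slot receives $\tilde O(n^{3\eta})$ gates and stores their values.

We evaluate the $\tilde O(n^{3\eta})$ levels of the circuit in order, in all clusters at once. The wires entering a level form a bipartite multigraph from sending slots to receiving slots, of maximum degree $\tilde O(n^{3\eta})$. By Kőnig's edge coloring theorem, they split into that many tasks of kind 3. One evaluation of $f$ thus takes $\tilde O(Tn^{6\eta})$ rounds.

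The simulation loads the inputs with tasks of kind 1. It then evaluates $f$ a total of $T+1$ times, delivering the messages between clusters after each evaluation with tasks of kind 2. Finally, it returns the outputs with tasks of kind 1. This takes $\tilde O(T^2n^{6\eta})=O(T^2n^\epsilon)$ rounds and $O(n^\epsilon\deg(u))$ words at each node $u$. ∎

## 4 Discussion and future works

Our gaps concern either a problem designed for the purpose or a classical problem on designed networks. We do not know a classical problem with short outputs whose worst-case complexity over all networks increases under a memory bound $\mu\ge\Delta$. It would also be interesting to find a locally checkable labeling with such a gap.

Theorem 1.5 concerns lower bounds against non-uniform algorithms. It does not limit arguments that exploit the nodes' ignorance of the topology. It also matches our bounds only when $\mu/\Delta=n^{o(1)}$. On bounded-degree networks with polynomial $\mu$, it remains open whether an explicit problem can be shown to need polynomially more than $T^2/\mu$ rounds when $\mu<T$.

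## A Expander decomposition with storage for cut edges

This appendix proves Lemma 3.1. Write $e(X,Y)$ for the number of edges between $X$ and $Y$, $\partial(X)$ for the number of edges leaving $X$, and $\mathrm{vol}(X)$ for the sum of the degrees in $X$. Let
$$\Lambda=\lceil\log_{3/2}(2m)\rceil+1,\qquad K=4T\Lambda .$$

### A.1 The decomposition

We give extra weight to cut edges, as in boundary-linked decompositions [24, 25]. Property (b) below says that this weight can be spread over the network.

**Lemma A.1.** *There is a partition into clusters such that:*

- *(a) if $S$ is a cluster and $X\subseteq S$ has $\omega(X)\le\omega(S)/2$, then $e(X,S\setminus X)\ge\omega(X)/K$;*
- *(b) every $X\subseteq V$ has $\omega(X)\le2\,\mathrm{vol}(X)+K\,\partial(X)$.*

*Proof.* We prove a more general claim by induction on the number of nodes. Take any graph with positive integer node weights $w$ of total $W\le2m$, and let $\lambda=\log_{3/2}W$. Define $\omega$ with $w(v)$ in place of $\deg(v)$. We claim that some partition satisfies (a) and, for every $X$,
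$$\omega(X)\le(1+\lambda/\Lambda)\,w(X)+4T(\lambda+1)\,\partial(X).\tag{1}$$
Since $\lambda+1\le\Lambda$, taking $w=\deg$ gives the lemma.

If the partition with one cluster satisfies (a), use it; then $\omega=w$. Otherwise, choose a nonempty set $R$ with $w(R)\le W/2$ that minimizes $\rho=\partial(R)/w(R)$. Then $\rho<1/K$.

For each edge between $R$ and its complement $\bar R$, add $T$ to the weights of both endpoints. The new weight of $R$ is $(1+T\rho)w(R)\le2W/3$. The new weight of $\bar R$ is $W-w(R)+T\rho\,w(R)\le W$. Apply the induction hypothesis to both induced subgraphs with their new weights. The combined partition satisfies (a).

To prove (1), let $X_1=X\cap R$ and $X_2=X\cap\bar R$. Write $\partial(X)=e_1+e_2+e_3$, where the terms count the edges inside $R$, inside $\bar R$, and between them. Let $z=e(X_1,\bar R)$.

By the minimality of $\rho$,
$$\rho\,w(R\setminus X_1)\le\partial(R\setminus X_1)=e_1+\rho\,w(R)-z .$$
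Hence $z\le\rho\,w(X_1)+e_1$. Also $e(X_2,R)\le z+e_3$. The induction hypothesis gives
$$\omega(X_1)\le\Big(1+\frac{\lambda-1}{\Lambda}\Big)\big(w(X_1)+Tz\big)+4T\lambda e_1,$$
$$\omega(X_2)\le\Big(1+\frac{\lambda}{\Lambda}\Big)\big(w(X_2)+Tz+Te_3\big)+4T(\lambda+1)e_2 .$$

Both leading factors are at most $2$. So the terms in $z$ and $e_3$ add up to at most
$$4Tz+2Te_3\le w(X_1)/\Lambda+4Te_1+2Te_3 .$$
Adding the two inequalities now gives (1). ∎

### A.2 Assigning hosts

**Lemma A.2.** *Every slot can be given a host and a path from its owner to its host, so that each node $u$ hosts at most $3\deg(u)$ slots, each edge lies on at most $K$ paths, and each path has length $O(K\log n)$.*

*Proof.* Give each node $v$ a supply of $\omega(v)$ and a sink capacity of $3\deg(v)$, and give each edge capacity $K$. By (b) and the max-flow min-cut theorem, some integral flow routes all of the supply. Choose one that minimizes the total flow on edges, and decompose it into unit paths. Only the length bound remains to be shown.

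Remove one path, starting at $v$, from the flow. Let $X_i$ be the set of nodes reachable from $v$ along at most $i$ residual edges. Suppose that no node of $X_i$ has spare sink capacity. By (b), the net flow out of $X_i$ is at most
$$\omega(X_i)-3\,\mathrm{vol}(X_i)\le K\,\partial(X_i)-\mathrm{vol}(X_i).$$

Let $e'=e(X_i,X_{i+1}\setminus X_i)$. All other edges leaving $X_i$ are saturated outward, so the net flow out is at least $K\,\partial(X_i)-2Ke'$. Thus $e'\ge\mathrm{vol}(X_i)/(2K)$, and
$$\mathrm{vol}(X_{i+1})\ge\Big(1+\frac1{2K}\Big)\mathrm{vol}(X_i).$$

This can hold for only $O(K\log n)$ values of $i$. So the removed unit has an augmenting path of length $O(K\log n)$. Using that path increases the total flow on edges by at most its length. By minimality, the removed path was no longer than this. ∎

### A.3 Proof of Lemma 3.1

We use two published routing results. The first is the standard conductance form of the short-path flow theorem of Leighton and Rao. As usual, a self-loop adds one to the degree of its node.

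- **Short paths [26].** Consider a graph, possibly with self-loops, of volume $W$ and conductance at least $1/K$. Any multiset of node pairs in which each node $v$ occurs $O(\deg(v))$ times can be joined by paths of length and edge congestion at most $K\cdot\mathrm{polylog}(W)$.
- **Scheduling [27].** Packets with prescribed simple paths of congestion $c$ and length at most $d$ can be delivered in $O(c+d)$ steps. In each step, at most one packet crosses each edge, and $O(1)$ packets in transit wait at each edge.

Take the partition of Lemma A.1 and the hosts of Lemma A.2. Tasks of kind 1 use the paths between owners and hosts. In the other tasks, a word travels from the host of the sending slot to its owner, then to the owner of the receiving slot, and then to that slot's host.

For kind 2, the middle part is the edge between the clusters. For kind 3, add self-loops to each cluster until each node $v$ has degree $\omega(v)$. By (a), the cluster then has conductance at least $1/K$, and by (b) its volume is at most $4m$. The first routing result supplies the middle parts, and distinct clusters use disjoint edges for them.

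In every case, the routes have length and congestion $\tilde O(T)$. Remove any cycles from them and apply the scheduling result. The schedule does not depend on the inputs, so it can be built into a non-uniform algorithm. Each node $u$ is the source or destination of $O(\deg(u))$ words and holds $O(\deg(u))$ words in transit. ∎
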